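# Database Privacy Costs No Download on Almost All Sparse Connected Graphs When Common Randomness Is Fully Replicated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric private information retrieval (SPIR) when each message is stored at the two ends of an edge of a simple graph and all servers share common randomness. Meel and Ulukus converted a class of PIR schemes into SPIR schemes at an extra download of more than half a message. They also stated that the SPIR capacity is strictly below the PIR capacity on every connected graph. We show that strict inequality is the exception among sparse graphs. For fixed $\kappa$ and $N-1\le K\le\kappa N$, the two zero-error capacities are equal on all but an exponentially small fraction of the connected labeled graphs with $N$ vertices and $K$ edges. This includes almost all trees.

The proof does not compute either capacity. On any connected graph with twelve pendant copies of a fixed seven-vertex tree, it converts an arbitrary, possibly nonlinear, PIR scheme into an SPIR scheme with arbitrarily small loss in rate. We also show that both capacities equal $\frac{3}{2N}$ on an explicit family of graphs. The family contains a six-vertex graph and $\Delta$-regular, $\Delta$-connected graphs for every $\Delta\ge3$.

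## I. Introduction

In private information retrieval (PIR) [1], a user obtains one message from non-colluding servers while hiding its index from each of them. Symmetric PIR (SPIR) [2] also prevents the user from learning about the other messages, and requires common randomness at the servers. With $N\ge2$ fully replicated servers and finitely many messages, at least two, the SPIR capacity $1-\frac1N$ [3] is strictly below the PIR capacity [4]. The gap can vanish in modified models, for example when the user holds part of the common randomness [5], or when the PIR scheme must already resist an eavesdropper [6].

In graph-based replication [7], servers are vertices and messages are edges. The PIR capacity is known for cycles [8], paths [9] and small stars [10], [11], and there are bounds for other graphs [9], [10], [12]. Meel and Ulukus studied SPIR on graphs, first with randomness attached to the edges [13] and then with randomness shared by all servers [14], [15]. In the latter setting, they convert PIR schemes with a symmetric retrieval property into SPIR schemes by downloading $\frac{N}{2(N-1)}$ additional message lengths. They prove

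$$\mathscr C_{\text{F-R}}(G)<\mathscr C_{PIR}(G) \tag{1}$$

for paths and cycles, where F-R stands for fully replicated randomness. They state (1), without a general proof, for every connected graph [14, eq. (10)], [15, eq. (10)].

We ask how small the overhead of such a conversion can be. We show that it can be made arbitrarily small on almost every sparse connected graph, for every starting scheme. Hence (1) fails on almost all of these graphs. To our knowledge, no connected simple graph with at least two edges was previously known to violate (1). The theorems of [14], [15] on paths and cycles are unaffected.

The reason is that user privacy forces downloads from servers far from the desired message. These downloads can be made redundant, and the redundancy can carry a decryption key. The main difficulty is that an optimal PIR scheme is unknown and need not have any usable redundancy. We therefore cut small pendant trees out of the unknown scheme and replace them by explicit schemes, while preserving zero-error decoding on the rest of the graph.

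Several ingredients come from earlier work. We use the triangle scheme of [8], the telescoping path scheme of [9], star schemes of the kind used in [10], [11], and the privately permuted key assignment of [5], [14]. Restricting a source to a set on which one transmission is constant is familiar from edge removal in network coding [16]. The abundance of pendant subgraphs is well known in other random graph models [17].

## II. System Model

We use the model of [14]. Let $G=(V,E)$ be a connected simple graph with $N$ vertices and $K\ge2$ edges. Each edge $e$ carries a uniform message $W_e\in\mathbb F_q^L$, stored at both its ends. We write $W_{\bar e}$ for all the other messages. All servers share $\mathcal R$, and the user has private randomness $\mathcal Q$. The messages, $\mathcal R$ and $\mathcal Q$ are mutually independent. Alphabets are finite and logarithms are to base $q$.

To retrieve $W_\theta$, the user sends server $n$ a query $Q_n$ determined by $(\theta,\mathcal Q)$. The answer $A_n$ is a fixed function of $Q_n$, the messages at $n$, and $\mathcal R$. All parties follow the protocol. An SPIR scheme satisfies three conditions.

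- *User privacy:* the law of each $Q_n$, and hence of the whole view of server $n$, does not depend on $\theta$.
- *Reliability:* $H(W_\theta\mid A_V,\mathcal Q)=0$ for every $\theta$.
- *Database privacy:* $I(W_{\bar\theta};A_V\mid\mathcal Q)=0$ for every $\theta$.

A PIR scheme has no $\mathcal R$ and satisfies the first two conditions. Since reliability is exact, its decoder is correct on every database.

The *load* of server $n$ is $d_n=H(A_n)/L$. The rate is $1/\sum_n d_n$, and the randomness ratio is $\rho_{total}=H(\mathcal R)/L$. The capacities $\mathscr C_{\text{F-R}}(G)$ and $\mathscr C_{PIR}(G)$ are the suprema of the SPIR and PIR rates over all schemes and all $L$. A PIR user can sample $\mathcal R$ and include it in the queries, so

$$\mathscr C_{\text{F-R}}(G)\le\mathscr C_{PIR}(G). \tag{2}$$

## III. Main Results

Our first result gives a local condition under which (2) is an equality. A *claw* is a star with three leaves.

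**Definition 1 (Tail).** A *tail with $m\ge1$ claws* is a path $x_1,\dots,x_{m+3}$ with three leaves added at each of the *centers* $x_4,\dots,x_{m+3}$. *Attaching* the tail to a vertex $x_0$ means adding the edge $x_0x_1$.

```
                      o o o    o o o
                       \|/      \|/
x0 -- x1 -- x2 -- x3 -- x4 ----- x5
```
*Fig. 1. A tail with two claws, attached to $x_0$.*

**Theorem 1.** *Let $G$ be obtained from any connected graph $G_0$ by attaching disjoint tails to vertices of $G_0$, with at least twelve claws in total. Then*

$$\mathscr C_{\text{F-R}}(G)=\mathscr C_{PIR}(G).$$

*Rates arbitrarily close to this value are achievable with $\rho_{total}=K+\frac1{10}$.*

Thus attaching one fixed tree on 51 vertices to any connected graph makes the capacities equal. Twelve tails on seven vertices each also suffice, and a typical large sparse graph already contains them.

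**Theorem 2.** *For every $\kappa\ge1$ there is $\gamma>0$ such that the following holds for all large $N$ and all $K$ with $N-1\le K\le\kappa N$. Among the connected graphs on $\{1,\dots,N\}$ with $K$ edges, the fraction that satisfy (1) is at most $e^{-\gamma N}$.*

For trees, the exponential order is optimal. The $N!/2$ labeled paths satisfy (1) by [14, Theorem 3], and they form at least an $e^{-N}$ fraction of the $N^{N-2}$ labeled trees.

Theorems 1 and 2 do not evaluate the common capacity. The next result evaluates it on a different family, which shows that equality requires neither leaves nor bridges.

**Theorem 3.** *Let $G$ be connected with maximum degree $\Delta$, and let its vertices be partitioned into $m\ge2$ triangles. Let $\Gamma$ be the multigraph obtained by contracting these triangles. Suppose that $\Gamma$ has no cycle of length at most $36(\Delta-2)$, where parallel edges count as a cycle of length two. Then*

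$$\mathscr C_{\text{F-R}}(G)=\mathscr C_{PIR}(G)=\frac1{2m}=\frac{3}{2N}.$$

*A linear scheme with $\rho_{total}=2m-1$ attains this rate.*

**Corollary 1.** *For two triangles joined by an edge, both capacities equal $\frac14$. For every $\Delta\ge3$, there are infinitely many $\Delta$-regular, $\Delta$-connected graphs on which both equal $\frac3{2N}$.*

Section IV gives the schemes. Section V completes the proofs of Theorems 1 and 3 and Corollary 1, and Section VI proves Theorem 2. We do not decide whether (1) holds for large complete graphs or for typical dense graphs.

## IV. SPIR Schemes without Extra Download

### A. Motivating Example

**Example 1 (Two triangles).** Join the triangles $123$ and $456$ by the edge $34$. Write $a,b,c$ for the messages on $12,23,31$, write $a',b',c'$ for those on $45,56,64$, and write $g$ for the message on $34$. Take $q=2$ and $L=6$.

Table I shows the answers when $a$ is desired. Every undesired symbol is understood to carry its own one-time pad, and $s$ is one further key symbol.

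| server | slot 1 | slot 2 | slot 3 | slot 4 |
|---|---|---|---|---|
| 1 | $a_1+s$ | $c_1$ | $a_2+c_2$ | $a_3+c_3$ |
| 2 | $b_1$ | $a_4+s$ | $b_2+a_5$ | $b_3+a_6$ |
| 3 | $c_2+g_1$ | $b_2$ | $c_3+b_1+g_2$ | $c_1+b_3+g_3$ |
| 4 | $a'_1+g_1$ | $c'_1$ | $a'_2+c'_2+g_2$ | $a'_3+c'_3+g_3$ |
| 5 | $b'_1+s$ | $a'_1$ | $b'_2+a'_2$ | $b'_3+a'_3$ |
| 6 | $c'_1$ | $b'_1$ | $c'_2+b'_2$ | $c'_3+b'_3$ |

*Table I. Answers on two triangles joined by an edge.*

Before $g$ and $s$ are added, the answers of the second triangle satisfy five linear relations. Three of them reveal the padded symbols $g_1,g_2,g_3$, and a fourth reveals $s$. The user then decodes $a_1,\dots,a_6$ from the first triangle. The download is $24=4L$ symbols, which the two triangles would need even without database privacy.

### B. Reusing an Arbitrary PIR Scheme

Let $G$ be as in Theorem 1, with $t$ tails, and call $G_0$ the *core*. For tail $j$, let $u_j$ be its first vertex and $v_j$ the core vertex to which it is attached. Put $e_j=v_ju_j$, and let $f_j$ be the other edge at $u_j$. The vertices $v_j$ need not be distinct. We write $z^+=\max\{z,0\}$.

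The next lemma turns an unknown scheme into one that interacts with each tail through exactly half a message.

**Lemma 1.** *Let $\Pi$ be a PIR scheme on $G$ with loads $d_n$, and let $\epsilon>0$. For some multiple $L$ of 10, there is a protocol on the core servers in which $v_j$ holds an additional input $X_j\in\mathbb F_q^{L/2}$, the demand is either a core edge or an index $j\le t$, and the following hold.*

1. *The law of each server's query does not depend on the demand.*
2. *If the demand is a core edge $e$, the user can decode $W_e$ from the answers and $X_1,\dots,X_t$.*
3. *If the demand is $j$, the user can decode $X_j$ from the answers and $(X_i)_{i\ne j}$.*
4. *If the core messages and the inputs are jointly uniform and independent of the user's randomness, the loads sum to at most*

$$\sum_{n\in V(G_0)}d_n+\sum_{j=1}^t\left(d_{u_j}-\tfrac12\right)^++\epsilon. \tag{3}$$

**Proof.** Replace $\Pi$ by $r$ independent copies, where $r$ is a large multiple of 10. The loads do not change. Let $L$ be the new message length.

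For each $j$, define *experiment $j$* as follows. Generate the queries of $\Pi$ for the demand $e_j$, and draw independent uniform dummy values $w,w'$ for the messages on $e_j,f_j$. Let $\alpha_j$ be the answer function of $u_j$, and set

$$T_j=\{z\in\mathbb F_q^L:\ \alpha_j(Q_{u_j},z,w')=\alpha_j(Q_{u_j},w,w')\}.$$

Let $\mu_j(\cdot\mid Q_{v_j})$ be the conditional law of $T_j$ given $Q_{v_j}$. Given the queries, $w'$ and $T_j$, the value $w$ is uniform on $T_j$. This has two consequences.

- **(A)** Fix $Q_{v_j}$, draw $T_j$ from $\mu_j$, and draw a uniform element of $T_j$. This element has the same law as $w$, so it is uniform on $\mathbb F_q^L$.
- **(B)** $\mathbb E\log|T_j|=H(w\mid Q_V,w',A_{u_j})\ge(1-d_{u_j})L$.

*Queries.* For a core demand $e$, generate the queries of $\Pi$ for $e$. Then draw every $T_i$ from $\mu_i(\cdot\mid Q_{v_i})$, independently given the queries. For the demand $j$, run experiment $j$ to obtain the queries and $T_j$, and draw the other $T_i$ as before.

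In both cases, put $k_i=\min\{L/2,\lfloor\log|T_i|\rfloor\}$ and choose independent uniform injections $\phi_i:\mathbb F_q^{k_i}\to T_i$. Core server $v$ receives $Q_v$ and the pairs $(T_i,\phi_i)$ with $v_i=v$.

The law of $Q_v$ does not depend on the demand. Given $Q_v$, the sets sent to $v$ have law $\prod_{i:v_i=v}\mu_i(\cdot\mid Q_v)$ for every demand. This proves property 1.

*Answers.* Let $X_i'$ be the first $k_i$ symbols of $X_i$. Server $v_i$ uses $\widetilde W_i=\phi_i(X_i')$ in place of the message on $e_i$. Every core server answers as in $\Pi$. In addition, $v_i$ appends the remaining $L/2-k_i$ symbols of $X_i$.

*Decoding.* For a core demand, the inputs determine all the $\widetilde W_i$. The user sets every other tail message to zero, computes the answers that the tail servers would give in $\Pi$, and runs the decoder of $\Pi$. This proves property 2.

For the demand $j$, the user does the same, except that the message on $f_j$ is set to $w'$. The only tail answer that involves the unknown $\widetilde W_j$ is that of $u_j$. Since $\widetilde W_j\in T_j$, this answer equals $\alpha_j(Q_{u_j},w,w')$, which the user knows. The decoder of $\Pi$ is correct on every database, so it returns $\widetilde W_j$. Inverting $\phi_j$ and using the appended symbols gives $X_j$. This proves property 3.

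*Download.* Fix $Q_v$, the core messages and the inputs. Given $T_i$, the value $\phi_i(X'_i)$ is uniform on $T_i$. By (A), the $\widetilde W_i$ with $v_i=v$ are therefore independent and uniform. So the part of the answer of $v$ that comes from $\Pi$ has its original law, and its entropy is $d_vL$.

The string appended for tail $j$ has entropy at most $\mathbb E[L/2-k_j]+\log(L+1)$. The set $T_j$ is a product of $r$ independent, identically distributed sets. By (B) and the law of large numbers, $\frac1L\log|T_j|$ converges in probability to a constant that is at least $1-d_{u_j}$. Since $k_j/L$ is bounded,

$$\limsup_{r\to\infty}\tfrac1L\,\mathbb E[L/2-k_j]\le\left(d_{u_j}-\tfrac12\right)^+.$$

This proves property 4 for large $r$. ∎

### C. Algorithm Description

We now build an SPIR scheme on $G$ from the protocol of Lemma 1. In this subsection, a *block* consists of $L/10$ symbols.

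*a) Common randomness assignment.* Let $\mathcal R$ consist of $10K+1$ independent uniform blocks. The user permutes them privately and uniformly, and divides them into a ten-block pad $Z_e$ for each edge and one extra block $Z_0$. Both ends of $e$ are told the ordered positions of the blocks of $Z_e$. In all later steps they use $\widehat W_e=W_e+Z_e$ in place of $W_e$.

Each center $x$ is also told the position of one block $S_x$. At most two centers are incident with $\theta$, so the user can fix ten centers that are not. These are assigned the ten blocks of $Z_\theta$, one each. Every other center is assigned $S_x=Z_0$.

*b) Paths of the tails.* Consider tail $j$, with path $x_1,\dots,x_{m+3}$ attached to $x_0=v_j$. Call $g_i=x_{i-1}x_i$, for $1\le i\le m+3$, its *path edges*. Each end $x$ of a path edge $g$ is told to use one of the two halves of $\widehat W_g$, denoted by $U(x,g)$.

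One end gets a uniformly chosen half, independently for each edge. The other end gets the same half if $g\ne\theta$, and the opposite half if $g=\theta$. Define

$$X_j=U(x_0,g_1),\qquad P_i=U(x_i,g_i)-U(x_i,g_{i+1}),$$

where the last term is omitted for $i=m+3$. Servers $x_1,x_2,x_3$ return $P_1,P_2,P_3$, respectively. If $\theta$ is not a path edge of this tail, the sum telescopes:

$$\sum_{i=1}^{m+3}P_i=X_j. \tag{4}$$

*c) Claws.* Let $a,b,c$ be the padded messages on the three leaf edges at a center $x_i$. The user permutes the ten blocks of each, privately, uniformly and independently. The center returns the eight blocks

$$\begin{gathered}(a_1+b_1,\ a_2+b_2,\ a_3+c_1,\ a_4+c_2,\ b_3+c_3)+P_i,\\ b_4+c_4+S_{x_i},\qquad a_5+b_5+c_5,\qquad a_6+b_6+c_6.\end{gathered}$$

Each leaf returns the four blocks listed in Table II. The claw is *active* if one of its three edges is desired, and *idle* otherwise.

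| | leaf storing $a$ | leaf storing $b$ | leaf storing $c$ |
|---|---|---|---|
| idle | 1, 2, 3, 4 | 1, 2, 3, 4 | 1, 2, 3, 4 |
| $a$ desired | 7, 8, 9, 10 | 1, 2, 5, 6 | 1, 2, 5, 6 |
| $b$ desired | 1, 2, 5, 6 | 7, 8, 9, 10 | 3, 4, 5, 6 |
| $c$ desired | 3, 4, 5, 6 | 3, 4, 5, 6 | 7, 8, 9, 10 |

*Table II. Blocks returned by the leaves of a claw.*

An idle claw reveals $P_i$ and $S_{x_i}$. An active claw reveals $\widehat W_\theta$ once $P_i$ and $S_{x_i}$ are known. In both cases the claw returns 20 blocks, that is, $2L$ symbols.

*d) Core.* The core runs the protocol of Lemma 1 on the padded messages, with the inputs $X_j$ from step b). Its demand is $\theta$ if $\theta$ is a core edge. Its demand is $j$ if $\theta$ is a path edge or a leaf edge of tail $j$.

*Reliability:* At most one claw is active, and its center is incident with $\theta$. The ten claws that carry $Z_\theta$ are therefore idle, and the user learns $Z_\theta$. At least two claws carry $Z_0$, so the user also learns $Z_0$. It remains to recover $\widehat W_\theta$.

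If $\theta$ is a core edge, all claws are idle. Then (4) gives every $X_j$, and property 2 gives $\widehat W_\theta$.

Otherwise, let $j$ be the demand of the core. Equation (4) gives the inputs of all the other tails, and property 3 gives $X_j$. If $\theta=g_k$ is a path edge of tail $j$, all its $P_i$ are known. The two halves of $\widehat W_\theta$ are then

$$X_j-\sum_{i<k}P_i\qquad\text{and}\qquad\sum_{i\ge k}P_i.$$

If $\theta$ is a leaf edge at $x_k$, all $P_i$ with $i\neq k$ are known, and (4) gives $P_k$. Since $S_{x_k}=Z_0$, the active claw reveals $\widehat W_\theta$.

*User privacy:* For fixed $\theta$, the queries of steps a)–d) use independent randomness, so we may check each step separately.

In a), every server receives a list of distinct positions whose length does not depend on $\theta$. The positions are distinct because a center that carries a block of $Z_\theta$ is not incident with $\theta$. The private permutation makes the list uniform. In b), a server sees independent uniform halves. In c), it sees independent uniform lists of distinct block positions, of fixed lengths. Step d) is covered by property 1.

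*Database privacy:* Given $\mathcal Q$, all answers are functions of $(W_e+Z_e)_{e\ne\theta}$, $W_\theta$, $Z_\theta$ and $Z_0$. This tuple is independent of $W_{\bar\theta}$.

*Download:* Given $\mathcal Q$, the padded messages are jointly uniform, so property 4 applies. If tail $j$ has $m_j$ claws, the loads of the new scheme sum to at most

$$\sum_{n\in V(G_0)}d_n+\sum_{j=1}^t\left[\left(d_{u_j}-\tfrac12\right)^++\tfrac32+2m_j\right]+\epsilon. \tag{5}$$

The randomness ratio is $K+\frac1{10}$.

### D. Achievability for Theorem 3

Call the edges between different triangles *links*. Note that $\Delta\ge3$. Put $p=18(\Delta-2)$ and $L=12p$. The user permutes the symbols of each message privately, uniformly and independently. We first construct a PIR scheme and then mask it.

*a) Triangles.* Orient each triangle cyclically. It runs $2p$ copies of the scheme in Table III, on disjoint symbols. A triangle is *active* if it contains the edge $\theta$, and *idle* otherwise. The active scheme is that of [8], and the other two demands are handled by rotation. We call the symbols in the first two slots of a server its *singles*.

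| server | $a$ desired | idle |
|---|---|---|
| 1 | $a_1,\ c_1,\ a_2-c_2,\ a_3-c_3$ | $a_1,\ c_1,\ a_2-c_2,\ a_3-c_3$ |
| 2 | $b_1,\ a_4,\ b_2-a_5,\ b_3-a_6$ | $b_1,\ a_1,\ b_2-a_2,\ b_3-a_3$ |
| 3 | $c_2,\ b_2,\ c_3-b_1,\ c_1-b_3$ | $c_1,\ b_1,\ c_2-b_2,\ c_3-b_3$ |

*Table III. The four slots of each server in one copy.*

An idle copy satisfies five relations. Slot 1 of each server equals slot 2 of the next server, the three slots numbered 3 sum to zero, and so do the three slots numbered 4.

Pair the copies into $p$ *layers*. In each layer, a server has six *shared slots*: all four slots of the first copy, and slots 3 and 4 of the second. It also has one *private slot*, namely slot 1 of the second copy. A relation that contains a shared slot contains only shared slots of the same layer, at most one per server.

*b) Links.* Each end of a link is given $p$ numbered groups of six symbols of that link's message. For $i<p$, it adds group $i$ to its six shared slots in layer $i$. It adds group $p$ to six private slots reserved for this link. This uses at most $6(\Delta-2)=p/3$ of the server's $p$ private slots.

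The relations of an idle triangle give the following facts.

- **(C)** Group $p$ of each link at the triangle can be decoded.
- **(D)** For $i<p$, group $i$ of a link can be decoded once group $i$ of every other link at the triangle is known.
- **(E)** The unused private slots give at least $2p$ disjoint pairs of equal answer symbols. The two symbols of each pair come from different servers.

To assign the groups, we define the *depth* of a triangle. If $\theta$ lies in a triangle, the depth is the distance from that triangle in $\Gamma$. If $\theta$ is a link, the depth is one plus the distance from the nearer of its two triangles.

The two ends of a desired link get disjoint halves of its message. The two ends of any other link get the same groups. Group $i$ at the end of smaller depth is group $i+1$ (mod $p$) at the other end, with ties broken arbitrarily.

For each of its messages, a server receives $L/2$ distinct positions in a fixed pattern. The private permutations therefore make its query independent of $\theta$.

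*c) Decoding.* The multigraph $\Gamma$ has no cycle of length at most $2p$. Hence a triangle of depth $h$, where $1\le h\le p$, has a unique *parent link*. This is $\theta$ if $\theta$ is a link and $h=1$, and otherwise it is the link to depth $h-1$. If $h<p$, all its other links are parent links of triangles of depth $h+1$. All these triangles are idle.

We claim that, at a triangle of depth $h$, groups $h,\dots,p$ of the parent link can be decoded. Group $p$ is given by (C), which settles $h=p$. Now use downward induction, and let $h\le i<p$. Group $i$ of every other link is group $i+1$ at depth $h+1$, so it is known. Fact (D) proves the claim.

At depth 1, all groups are therefore decoded. If $\theta$ is a link, this gives both halves of $W_\theta$. Otherwise, the user removes all link symbols from the active triangle and decodes by Table III.

Let $Y\in\mathbb F_q^D$, with $D=2mL$, be the vector of all answers. We have shown that $W_\theta=MY$ for a matrix $M$ known to the user. The columns of $M$ at the pairs in (E) are zero.

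*d) Masking.* Fix an idle triangle, which exists since $m\ge2$. By (E), there are row vectors $\nu_1,\dots,\nu_{2p}$ with disjoint supports and $\nu_iY=0$. Each has two nonzero entries, at different servers.

If $\theta$ is a link, put $M'=M$. Otherwise, each end of $\theta$ has $2p$ symbols of $W_\theta$ among its singles, and these two sets are disjoint. Form $M'$ by adding $\nu_i$ to the row of $M$ that decodes the $i$th such symbol, at each end. In both cases $M'Y=W_\theta$, so $M'$ has rank $L$.

We claim that, for $\lambda\ne0$, the vector $\lambda M'$ is never supported on a single server. Suppose it is supported on server $x$. Every slot of $x$, other than its singles from $W_\theta$, contains an undesired triangle symbol that occurs nowhere else at $x$. Since $\lambda M'Y=\lambda W_\theta$ identically, these slots have coefficient zero.

Thus $\theta$ is a triangle edge at $x$, and $\lambda$ is supported on the $2p$ desired singles of $x$. If the $i$th of them has a nonzero coefficient, then $\lambda M'$ is nonzero at both entries of $\nu_i$. These entries belong to different servers, a contradiction.

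We finish with the standard masking of a linear computation. The user picks a uniformly random $D\times(D-L)$ matrix $B$ whose columns form a basis of $\ker M'$. Let $\mathcal R$ be uniform on $\mathbb F_q^{D-L}$. Each server receives its own rows of $B$ and returns its part of $Y+B\mathcal R$.

By the claim, the rows of $B$ at one server are linearly independent. The law of $B$ is invariant under right multiplication by invertible matrices. These rows are therefore uniform among independent tuples, for every $\theta$ and every choice of permutations. This gives user privacy.

Given $\mathcal Q$ and the messages, the answer vector is uniform on $\{y:M'y=W_\theta\}$. This gives reliability and database privacy. Every answer symbol is uniform and the symbols of one server are independent, so the rate is $L/D=\frac1{2m}$. The randomness ratio is $2m-1$.

## V. Converse Bounds

The following bounds are known from the PIR capacities of small graphs [8], [9], [10]. We include a short proof.

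**Lemma 2.** *Consider any PIR scheme on $G$. For a subgraph $F$, let $d(F)=\sum_{n\in V(F)}d_n$. Then $d(F)\ge1$ if $F$ is an edge, $d(F)\ge\frac32$ if $F$ is a path on three vertices, and $d(F)\ge2$ if $F$ is a claw or a triangle.*

**Proof.** Put $h_{n,e}=H(A_n\mid\mathcal Q,W_{\bar e})/L\le d_n$. By user privacy, this does not depend on the demand.

Let $O$ consist of $\mathcal Q$ and the messages outside $E(F)$. The answers outside $V(F)$ are functions of $O$. For a demand $e\in E(F)$, reliability therefore gives

$$L\,d(F)\ge H(A_{V(F)}\mid O)=L+H(A_{V(F)}\mid O,W_e). \tag{6}$$

If $F$ is the edge $e=uv$, the equality in (6) gives $h_{u,e}+h_{v,e}\ge1$.

If $F$ is the path $uxv$, take the demand $xv$. Then

$$d(F)\ge1+\max\{h_{x,ux},h_{u,ux}\}\ge\max\left\{\tfrac32,\ 2-d_u\right\}.$$

In particular, $d_x+2d_u+d_v\ge2$. Averaging this over the three cyclically ordered pairs of leaves proves the bound for a claw.

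If $F$ is the triangle $123$, take the demand $12$. Given $O$ and $W_{12}$, the answers $A_1$ and $A_2$ are independent. So (6) gives $d(F)\ge1+h_{1,13}+h_{2,23}$. Summing over the three demands gives $3d(F)\ge6$. ∎

### A. Proof of Theorem 1

Let $\Pi$ be any PIR scheme on $G$. In tail $j$, apply Lemma 2 to the path $x_1x_2x_3$, to the edge $x_2x_3$, and to each claw. Recall that $x_1=u_j$. The loads of $\Pi$ on this tail sum to at least

$$\max\left\{\tfrac32,\ d_{u_j}+1\right\}+2m_j=\left(d_{u_j}-\tfrac12\right)^++\tfrac32+2m_j.$$

This is exactly the bracket in (5). The SPIR scheme of Section IV-C therefore has total load at most $\sum_{n\in V}d_n+\epsilon$. Since $\Pi$ and $\epsilon$ are arbitrary, (2) is an equality. ∎

### B. Proofs of Theorem 3 and Corollary 1

Applying Lemma 2 to the $m$ disjoint triangles gives $\mathscr C_{PIR}(G)\le\frac1{2m}$. Together with (2) and Section IV-D, this proves Theorem 3. For two triangles joined by an edge, $\Gamma$ has no cycles, so the theorem applies.

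For the rest of the corollary, we use two standard facts [18]. Fix $k\ge3$ and a girth bound. As the number of vertices grows through even values, a random $k$-regular graph is $k$-connected with probability tending to one. It also exceeds the girth bound with probability bounded away from zero.

Hence there are infinitely many $3(\Delta-2)$-regular, $\Delta$-connected graphs $\Gamma$ of girth greater than $36(\Delta-2)$. Replace each vertex by a triangle with $\Delta-2$ links at each corner. The result is $\Delta$-regular and satisfies the hypothesis of Theorem 3.

Now delete at most $\Delta-1$ vertices. The intact triangles remain connected to one another. Suppose a triangle loses $i\in\{1,2\}$ vertices. Its surviving vertices are connected and have links to $(3-i)(\Delta-2)$ distinct triangles. This exceeds $\Delta-1-i$, so one of those triangles is intact. The graph is therefore $\Delta$-connected. ∎

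## VI. Almost All Sparse Connected Graphs

We prove Theorem 2 by two switching arguments. Let $\mathcal G$ be the set of connected graphs on $\{1,\dots,N\}$ with $K$ edges. Throughout, $N$ is large, and all constants depend only on $\kappa$.

**Lemma 3.** *There is $\eta>0$ such that only an $e^{-\Omega(N)}$ fraction of the graphs in $\mathcal G$ have fewer than $\eta N$ leaves.*

**Proof.** Put $\delta=\lceil4\kappa\rceil$, and let $b_\ell$ count the graphs in $\mathcal G$ with exactly $\ell$ leaves. Consider such a graph $G$ with $\ell\le N/(4\delta)$. At least half its vertices have degree at most $\delta$, so at least $N/4$ have degree between 2 and $\delta$. Choose one of these, $x$.

Let $C_0,\dots,C_s$ be the components of $G-x$, with $C_0$ largest. Then $|C_0|\ge(N-1)/\delta$, so $C_0$ contains $\Omega(N)$ non-leaves of $G$. Fix a neighbor $y_i$ of $x$ in each $C_i$, and put $r=\deg(x)-s-1$. Perform the following operation.

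1. Delete all edges at $x$ except $xy_0$.
2. For $1\le i\le s$, join $y_i$ to a non-leaf of $G$ in $C_0$.
3. Add $r$ new edges, one at a time, between non-leaves of $G$ other than $x$.

There are $\Omega(N^{s+2r})$ ways to do this, and the result lies in $\mathcal G$. All old leaves remain leaves, $x$ becomes a leaf, and any other new leaf is a former neighbor of $x$. So the result has between $\ell+1$ and $\ell+\delta+1$ leaves.

Given the result and $(s,r)$, the operation is determined by the leaf $x$, the $s$ oriented edges of step 2, the $r$ edges of step 3, and the $r$ other former neighbors of $x$. This leaves at most

$$(\ell+\delta+1)(2K)^s(KN)^r=O\big((\ell+1)N^{s+2r}\big)$$

possibilities. Count the operations with weight $N^{-s-2r}$. Since $(s,r)$ takes boundedly many values,

$$N\,b_\ell\le O(\ell+1)\max_{1\le i\le\delta+1}b_{\ell+i}.$$

For small enough $\eta$, it follows that $b_\ell\le\frac12\max_{1\le i\le\delta+1} b_{\ell+i}$ whenever $\ell\le2\eta N$. Iterating gives $b_\ell\le2^{-\lfloor\eta N/(\delta+1)\rfloor}|\mathcal G|$ for $\ell\le\eta N$. Summing over $\ell$ proves the lemma. ∎

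**Proof of Theorem 2.** A *short tail* is a set of seven vertices that induces a tail with one claw and is joined to the rest of the graph by a single edge, at its first vertex.

Suppose two distinct short tails intersect. Each is connected and is not contained in the other, so each contains the edge leaving the other. Then no edge leaves their union. The same conclusion holds if they are disjoint and adjacent. For $N\ge15$, short tails are therefore pairwise disjoint and non-adjacent, and deleting them leaves a connected graph. Thus Theorem 1 applies to every graph in $\mathcal G$ with at least twelve short tails.

Let $b(\ell,t)$ count the graphs in $\mathcal G$ with at least $\ell$ leaves and exactly $t$ short tails. Assume $\ell\ge\eta N/2$ and $t\le\eta N/28$. In such a graph, choose an ordered list of seven leaves outside the short tails and delete their edges. Arrange them into a short tail in the chosen order. Attach this tail to any other vertex outside the old short tails. There are $\Omega(N^8)$ ways to do this.

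The result lies in $\mathcal G$ and has at least $\ell-8$ leaves. All old short tails survive. Each new one contains one of the at most 15 vertices whose neighborhoods changed. So the result has between $t+1$ and $t+15$ short tails.

Given the result, the operation is determined by one short tail, the order of its three leaves, and the seven former neighbors. This leaves at most $6(t+15)N^7$ possibilities. Hence

$$N\,b(\ell,t)\le O(t+1)\max_{1\le i\le15}b(\ell-8,t+i).$$

For a small constant $\beta>0$, we obtain $b(\ell,t)\le\frac12\max_{1\le i\le15} b(\ell-8,t+i)$ whenever $\ell\ge\eta N/2$ and $t\le\beta N$. Starting from $\ell=\lceil\eta N\rceil$ and $t\le11$, we can apply this inequality $\Omega(N)$ times. Therefore

$$\sum_{t\le11}b(\lceil\eta N\rceil,t)\le e^{-\Omega(N)}|\mathcal G|.$$

Together with Lemma 3, this shows that all but an $e^{-\Omega(N)}$ fraction of $\mathcal G$ have at least twelve short tails. Theorem 1 completes the proof. ∎

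## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan. Private information retrieval. *Journal of the ACM*, 45(6):965–981, 1998.

[2] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. *J. Computer and System Sciences*, 60(3):592–629, 2000.

[3] H. Sun and S. A. Jafar. The capacity of symmetric private information retrieval. *IEEE Trans. Inf. Theory*, 65(1):322–329, 2019.

[4] H. Sun and S. A. Jafar. The capacity of private information retrieval. *IEEE Trans. Inf. Theory*, 63(7):4075–4088, 2017.

[5] Z. Wang and S. Ulukus. Symmetric private information retrieval at the private information retrieval rate. *IEEE J. Sel. Areas Inf. Theory*, 3(2):350–361, 2022.

[6] J. Cheng, N. Liu, and W. Kang. The capacity of symmetric private information retrieval under arbitrary collusion and eavesdropping patterns. arXiv:2010.08249, 2020.

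[7] N. Raviv, I. Tamo, and E. Yaakobi. Private information retrieval in graph-based replication systems. *IEEE Trans. Inf. Theory*, 66(6):3590–3602, 2020.

[8] K. Banawan and S. Ulukus. Private information retrieval from non-replicated databases. In *IEEE ISIT*, 2019. arXiv:1901.00004.

[9] X. Kong, S. Meel, T. J. Maranzatto, I. Tamo, and S. Ulukus. New capacity bounds for PIR on graph and multigraph-based replicated storage. arXiv:2504.20888, 2025.

[10] B. Sadeh, Y. Gu, and I. Tamo. Bounds on the capacity of private information retrieval over graphs. *IEEE Trans. Inf. Forensics Security*, 18:261–273, 2023.

[11] Y. Yao and S. A. Jafar. The capacity of 4-star-graph PIR. In *IEEE ISIT*, 2023.

[12] G. Ge, H. Wang, Z. Xu, and Y. Zhang. Private information retrieval over graphs. arXiv:2509.26512, 2025.

[13] S. Meel and S. Ulukus. Symmetric private information retrieval (SPIR) on graph-based replicated systems. In *IEEE Globecom*, 2025. arXiv:2507.17736.

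[14] S. Meel and S. Ulukus. Effect of full common randomness replication in symmetric PIR on graph-based replicated systems. arXiv:2510.25736, 2025.

[15] S. Meel and S. Ulukus. The role of common randomness replication in symmetric PIR on graph-based replicated systems. arXiv:2602.16700, 2026.

[16] S. Jalali, M. Effros, and T. Ho. On the impact of a single edge on the network coding capacity. In *Information Theory and Applications Workshop*, 2011.

[17] C. McDiarmid, A. Steger, and D. J. A. Welsh. Random planar graphs. *J. Combinatorial Theory, Series B*, 93(2):187–205, 2005.

[18] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics, 1999*, pages 239–298. Cambridge University Press, 1999.
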